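\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EW}{\mathbf{E}}
\newcommand{\PW}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\w}{\widehat}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Jg}{J_{\mathrm{gen}}}
\newcommand{\Jd}{J_{\mathrm{dis}}}

\title{Exact minimax risk and suboptimality of empirical risk minimization\\ for the classification of S.D.E. paths}
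\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare plug-in classifiers and empirical risk minimizers for two classes of diffusion paths with unknown drifts. The difference of the drifts has Sobolev regularity $\beta$, and their average has regularity $\alpha\le\beta$. Under a generic condition on the drifts, the local minimax excess risk for $N$ paths is asymptotic to $\cC N^{-2\beta/(2\beta+1)}$. We compute $\cC$ and show that plug-in classifiers reach it. We then bound from below the risk of penalized empirical risk minimizers with the square or logistic loss and random tie-breaking, over any set of scores that meets a complexity bound and an approximation bound. These procedures never reach $\cC$, and their rate is at best $N^{-(2\alpha+2)/(2\alpha+3)}$. They therefore lose a power of $N$ as soon as $\beta>\alpha+1$.
\end{abstract}

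{\bf Keywords.} Supervised classification, Diffusion process, Empirical risk minimization, Plug-in classifier, Pinsker constant.

\section{Introduction}

Trajectories recorded in biology, physics or finance are often modeled by diffusions, and sorting them into classes is a basic task of functional data analysis. We study a pair $(X,Y)$ with label $Y\in\{0,1\}$ and feature
\begin{equation}\label{eq:model}
dX_t=b_Y(X_t)\,dt+dW_t,\qquad t\in[0,1],\quad X_0=0,
\end{equation}
where the Brownian motion $W$ is independent of $Y$. A classifier is to be learned from $N$ independent copies of $(X,Y)$.

Two strategies compete. A plug-in classifier estimates $b_0$ and $b_1$ and inserts the estimates in the Bayes rule. An empirical risk minimizer (E.R.M.) selects the score that best predicts the labels of the sample. Denis and Ella-Mintsa~\cite{DE} proved better bounds for an E.R.M. than were then known for plug-in rules, and took this as evidence that one should aim at prediction directly. The argument is most appealing when the drifts share a complicated component and differ by a simple one, since a plug-in rule then seems to waste effort on the shared part.

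Upper bounds alone cannot settle the comparison. We prove that it favors the plug-in approach, and that the gap is polynomial in the situation just described.

\subsection{Related works}

The classification of diffusion paths was studied in~\cite{Cadre,DDM,DDET}. For $\beta$-H\"older coefficients, the square-loss E.R.M. of~\cite{DE} has excess risk at most $N^{-\beta/(2\beta+1)}$ up to logarithms. For two classes with unit diffusion coefficient and under a margin assumption, the bound improves to $N^{-4\beta/(3(2\beta+1))}$. Minimax rates without a margin assumption are studied in~\cite{E25}. The closest result to ours is due to Ella-Mintsa~\cite{E26}. For model~\eqref{eq:model} with compactly supported H\"older drifts and low noise, that paper gives an upper bound $N^{-2\beta/(2\beta+1)}\log^4N$ for a plug-in rule and a lower bound $N^{-2\beta/(2\beta+1)}$. The same exponent had been found for the white noise model in~\cite{GGM}. Ornstein--Uhlenbeck paths are treated in~\cite{MR}, and neural plug-in rules in~\cite{ZFL}. To our knowledge, these works give neither an exact minimax constant nor a lower bound that separates the two strategies.

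In parametric models, Efron~\cite{Efron} showed that logistic regression loses a constant factor against normal discriminant analysis; see also~\cite{NJ,LJ}. In nonparametric models, Audibert and Tsybakov~\cite{AT} showed that plug-in rules can achieve fast rates. Exact minimax constants go back to Pinsker~\cite{Pinsker}; see~\cite{EP} for heteroscedastic regression and~\cite{Dal} for drift estimation.

Our proofs borrow several ideas. Expansions of the excess risk as an integral over the decision boundary are known in finite dimension~\cite{HK,Sam}. On Wiener space, such integrals are defined by Malliavin calculus~\cite{AM,Nua}. The derivation of Pinsker's bound from the van Trees inequality~\cite{GL} follows~\cite{BL}. Comparing Gibbs measures one variable at a time is a standard way of proving universality~\cite{CH,Cha}.

\subsection{Main contribution}

Write $f=b_1-b_0$ for the \emph{contrast} and $m=(b_0+b_1)/2$ for the \emph{common drift}. Their regularities are $\beta$ and $\alpha$.

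\begin{enumerate}
\item[i)] An oscillating error $e$ on the contrast costs an excess risk $\frac12\int e^2w$ to first order, where $w$ is the occupation density of the paths that lie on the decision boundary (Theorem~\ref{thm:exp}). No margin condition is assumed.
\item[ii)] We determine the local minimax excess risk with its exact constant, and reach it with plug-in classifiers (Theorem~\ref{thm:minimax}). It does not depend on $\alpha$.
\item[iii)] The law of an E.R.M. is almost unchanged in total variation when the law of the features is perturbed and that of the label given the feature is kept fixed (Theorem~\ref{thm:transfer}). This holds on any feature space, for perturbations that the sample detects with probability tending to one.
\item[iv)] Consequently, an E.R.M. needs more paths than the plug-in classifier by a factor that is always larger than one and may be arbitrarily large. If $\beta>\alpha+1$, its rate is polynomially slower (Theorem~\ref{thm:erm} and Corollary~\ref{cor:gap}).
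\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:model} describes the model and the expansion of the excess risk. Section~\ref{sec:plug} gives the minimax risk, and Section~\ref{sec:erm} the lower bounds for E.R.M. procedures. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\paragraph*{Notations.}
The norm of the Sobolev space $H^j(\R)$ is $|\cdot|_j$ for $j\ge-1$, so $|\cdot|_0$ is the $L^2$ norm. The supremum norm is $|\cdot|_\infty$. We write $\PW$ and $\EW$ for the Wiener measure and its expectation, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The Cameron--Martin space is $\HH$, the Malliavin derivative is $D$, its adjoint is $D^*$, and $\|\cdot\|_{j,q}$ is the norm of $\DD^{j,q}$. We abbreviate $\int_0^1u(X_t)dX_t$ and $\int_0^1u(X_t)dt$ to $\int u\,dX$ and $\int u\,dt$. The local time of $X$ at level $x$ and time $1$ is $\ell(x)$.

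We write $Z_N\preceq a_N$ if $\|Z_N\|_q\le C_{q,\vs}N^{\vs}a_N$ for all $q<\infty$ and $\vs>0$. This notation also applies to deterministic sequences. All such bounds are uniform over the drifts under consideration.

\section{Model and assumptions}\label{sec:model}

\subsection{Bayes classifier}

The probabilities $p_k=\mathbb P(Y=k)\in(0,1)$ are fixed, and the paths are observed on all of $[0,1]$. For bounded drifts $b=(b_0,b_1)$, Girsanov's theorem shows that $\mathbb P(X\in\cdot\,,Y=k)$ has density
\[
Q_k=p_k\exp\Big(\int b_k\,dX-\frac12\int b_k^2\,dt\Big)
\]
with respect to $\PW$. The regression function is $\eta=Q_1/(Q_0+Q_1)$. The Bayes classifier is $g^*=\one_{\{L>0\}}$, where
\begin{equation}\label{eq:L}
L=\log\frac{Q_1}{Q_0}=\log\frac{p_1}{p_0}+\int f\,dX-\int fm\,dt .
\end{equation}
The excess risk of a classifier $g$ is
\[
\cE_b(g)=\mathbb P(g(X)\ne Y)-\mathbb P(g^*(X)\neq Y)=\EW\big[|Q_1-Q_0|\one_{\{g\ne g^*\}}\big].
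\]
We add an index $b$ to these objects when needed.

\subsection{Main assumptions}

Fix integers $2\le\alpha\le\beta$, a radius $R>0$ and a window $\cI=[-A,A]$, and let $\cI'=[-A-1,A+1]$. We work near a pair of drifts $b^\circ$. The superscript $\circ$ marks quantities computed at $b^\circ$. Let $V=f'/2+fm$.

\begin{assumption}\label{ass:center}
The functions $b_0^\circ,b_1^\circ$ and all their derivatives are bounded, and the Bayes classifier at $b^\circ$ is not almost surely constant. Moreover, either
\[
\text{\rm(a)}\ \inf_{\R}|f^\circ|>0,\qquad\text{or}\qquad\text{\rm(b)}\ (V^\circ)'(0)\ne0\ \text{ and }\ \beta\ge3 .
\]
\end{assumption}

This assumption is in force throughout. The condition $(V^\circ)'(0)\ne0$ is open and dense, and it allows the drifts to cross or to agree on intervals. The parameter set is
\[
\Theta_\delta=\Big\{b:\ b=b^\circ\text{ outside }\cI,\ \ |(f-f^\circ)^{(\beta)}|_0\le R,\ \ |(m-m^\circ)^{(\alpha)}|_0\le R,\ \ |b-b^\circ|_\infty\le\delta\Big\},
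\]
with derivatives taken on $\R$ in the sense of distributions. We always take $\delta$ below a positive constant that depends on $b^\circ$, $A$, $\alpha$, $\beta$ and $R$. The drifts are thus unknown on the window only. Compactly supported drifts are a special case.

\subsection{Expansion of the excess risk}

\begin{prop}\label{prop:w}
For $b\in\Theta_\delta$ and $a>0$, we have $\mathbb P(|L|\le a)\le Ca$. There is a function $w_b(x)\ge0$, continuous in $(b,x)$ for the supremum norm on $b$, such that
\[
\lim_{a\to0}\frac1{4a}\,\E\Big[\one_{\{|L|\le a\}}\int_0^1u(X_t)\,dt\Big]=\int_\R u\,w_b
\]
for every continuous $u$ with compact support. The product $w^\circ f^\circ$ does not vanish identically on $\cI$.
\end{prop}

The first statement is the margin condition. The function $w_b$ records where the ambiguous paths spend their time, and it turns the excess risk into a weighted quadratic loss.

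\begin{theo}\label{thm:exp}
Let $c>0$ and $N^{-1}\le\eps\le N^{-c}$. Consider $b\in\Theta_\delta$, a function $e\in H^1$ supported in $\cI'$ and a functional $\Delta\in\bigcap_q\DD^{1,q}$, all depending on $N$. Suppose that, under $\PW$,
\begin{equation}\label{eq:cond}
|e|_0\preceq\eps,\qquad |e|_{-1}+\Big|\Delta-\int e\,dX\Big|\preceq\eps N^{-c},\qquad |e|_1+|D\Delta|_\HH\preceq N^{-c}.
\end{equation}
Then
\[
\cE_b\big(\one_{\{L_b+\Delta>0\}}\big)=\frac12\int e^2w_b+o(\eps^2),
\]
uniformly over families that satisfy~\eqref{eq:cond} uniformly.
\end{theo}

\section{Plug-in procedure and minimax risk}\label{sec:plug}

Let $\mu_k(x)=\E[\one_{\{Y=k\}}\ell(x)]$, and define
\[
\Jg(x)=\frac{\mu_0(x)\mu_1(x)}{\mu_0(x)+\mu_1(x)},\qquad \Jd(x)=\E\big[\eta(X)(1-\eta(X))\,\ell(x)\big].
\]
These functions are positive and continuous in $(b,x)$. The first measures the information on $f$ near $x$ carried by a pair $(X,Y)$. The second measures the information carried by $Y$ given $X$. For a positive continuous function $J$, set
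\begin{equation}\label{eq:C}
\cA(J)=\int_\cI\frac{(w^\circ)^{1+\frac1{2\beta}}}{J},\qquad
\cC(J)=\frac12\big((2\beta+1)R^2\big)^{\frac1{2\beta+1}}\Big(\frac{\beta\,\cA(J)}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}} .
\end{equation}

\subsection{Procedure}

Let $b^r$ be any smooth pair that agrees with the known values of the drifts outside $\cI$, with contrast $f^r$ and common drift $m^r$. Fix a smooth function $\chi$ with $\one_\cI\le\chi\le\one_{\cI'}$.

The first $N'=\lceil N/\log N\rceil$ observations serve to estimate $\mu_k$:
\[
\w\mu_k(x)=\max\Big(\frac1{N'}\sum_{j\le N'}\one_{\{Y_j=k\}}\ell^j(x),\ \frac1{\log N}\Big).
\]
With the other observations we define, for a test function $u$,
\[
Z_k(u)=\frac1{N-N'}\sum_{j>N'}\one_{\{Y_j=k\}}\int_0^1\frac{u\one_\cI}{\w\mu_k}(X^j_t)\,\big(dX^j_t-b^r_k(X_t^j)\,dt\big).
\]

Let $K$ be a kernel whose Fourier transform $\mathcal FK$ is smooth, even, compactly supported and equal to one near the origin, with $(1-|\omega|^\beta)_+\le\mathcal FK(\omega)\le1$. Let $s$ be a smooth positive function, the \emph{bandwidth profile}. With $K_a=a^{-1}K(\cdot/a)$ and $h=N^{-1/(2\beta+1)}$, put
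\begin{align*}
\w f(x)&=f^r(x)+\chi(x)\,(Z_1-Z_0)\big(K_{hs(x)}(x-\cdot)\big),\\
\w m(x)&=m^r(x)+\tfrac12\chi(x)\,(Z_1+Z_0)\big(K_{N^{-1/4}}(x-\cdot)\big).
\end{align*}
Let $\w p_k=(1+\#\{j:Y_j=k\})/(N+2)$. The classifier is $\w g_{K,s}=\one_{\{\w L>0\}}$, where $\w L$ is obtained by inserting $\w p$, $\w f$ and $\w m$ in~\eqref{eq:L}.

\subsection{Exact minimax risk}

\begin{theo}\label{thm:minimax}
\begin{enumerate}
\item[(i)] For every $K$ and $s$, we have $\sup_{b\in\Theta_\delta}\E\,\cE_b(\w g_{K,s})=O(N^{-2\beta/(2\beta+1)})$. Moreover,
\[
\inf_{K,s}\ \lim_{\delta\to0}\ \limsup_{N\to\infty}\ N^{\frac{2\beta}{2\beta+1}}\sup_{b\in\Theta_\delta}\E\,\cE_b(\w g_{K,s})\le\cC(\Jg^\circ).
\]
\item[(ii)] For every $\delta$, with the infimum taken over all classification procedures,
\[
\liminf_{N\to\infty}\ N^{\frac{2\beta}{2\beta+1}}\inf_{\w g}\sup_{b\in\Theta_\delta}\E\,\cE_b(\w g)\ge\cC(\Jg^\circ)>0 .
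\]
\end{enumerate}
\end{theo}

The choice $s\equiv1$ gives the optimal rate and uses no information on $b^\circ$ inside the window. The optimal constant calls for $s\propto(w^\circ)^{-1/(2\beta)}$. Thus one should smooth least where the ambiguous paths spend most time.

\section{Lower bounds for E.R.M. procedures}\label{sec:erm}

\subsection{Procedures under study}

A score is a measurable map $S$ from paths to a set $\mathbb A$. It is judged by a loss $\phi:\{0,1\}\times\mathbb A\to[0,B]$, with $B\ge1$. Both $\phi$ and $\mathbb A$ may depend on $N$. We use the usual variance condition, as in~\cite{BJM}.

\begin{assumption}\label{ass:loss}
There is a measurable map $a^*:[0,1]\to\mathbb A$ such that, for all $u\in[0,1]$, $a\in\mathbb A$ and $Y\sim\mathrm{Bernoulli}(u)$,
\[
\E\big[(\phi(Y,a)-\phi(Y,a^*(u)))^2\big]\le B\,\E\big[\phi(Y,a)-\phi(Y,a^*(u))\big].
\]
\end{assumption}

The square loss on $\mathbb A=[0,1]$ satisfies it with $B=4$. The logistic loss on $\mathbb A=[1/N,1-1/N]$ satisfies it with $B=2+\log N$. Indeed, its excess $Z$ obeys $\E e^{-Z}\le1$ by first-order optimality of $a^*(u)$, and $z^2\le B(e^{-z}-1+z)$ for $z\le\log N$.

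Write $\Phi_S(x,y)=\phi(y,S(x))-\phi(y,a^*(\eta(x)))$ for the excess loss. Let $\cS_N$ be a finite set of scores and $\pen\ge0$ a penalty. They are deterministic but otherwise arbitrary, and may depend on $b^\circ$.

\begin{assumption}\label{ass:class}
We have $B=N^{o(1)}$. For large $N$, $\log|\cS_N|\le N^{1/4}$ and
\[
\min_{S\in\cS_N}\{\E\,\Phi_S(X,Y)+\pen(S)\}\le N^{-3/4}\qquad\text{for all }b\in\Theta_\delta .
\]
\end{assumption}

This asks that the standard oracle inequality yield the rate $N^{-3/4}$ for the surrogate risk. Splines with $N^{1/5}$ knots already yield $N^{-4/5}$ up to logarithms. In particular, the assumption holds for the spline scores and the penalty of~\cite{DE}, with dimensions up to $N^{1/5}$, coefficients on a grid of polynomially small mesh, known class probabilities and time step $O(1/N)$.

The E.R.M. is
\begin{equation}\label{eq:erm}
\w S=\operatorname*{arg\,min}_{S\in\cS_N}\Big\{\frac1N\sum_{j=1}^N\phi(Y_j,S(X^j))+\pen(S)-\frac{\xi_S}{\lambda N}\Big\},
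\end{equation}
where the $\xi_S$ are independent standard Gumbel variables and $\lambda\ge1$. The classifier is $g_{\w S}$, where $S\mapsto g_S$ is any fixed rule, for instance thresholding.

The last term of~\eqref{eq:erm} breaks near-ties at random. With probability at least $1-N^{-2}$, the score $\w S$ minimizes the unperturbed criterion up to $(\log|\cS_N|+2\log N)/(\lambda N)$. We allow $\lambda$ to be a power of $N$, which makes this tolerance negligible against the estimation term $\log|\cS_N|/N$ of the oracle inequality. Our lower bounds therefore constrain every guarantee that holds for all approximate minimizers with this tolerance.

\subsection{Insensitivity to the law of the features}

The next result holds on an arbitrary feature space.

\begin{theo}\label{thm:transfer}
Grant Assumption~\ref{ass:loss}. Let $P_0,P_1$ be two laws of $(X,Y)$ with the same regression function and with $dP_1/dP_0=1+\zeta(x)$. Let $z\le1/2$ satisfy $(P_0+P_1)(|\zeta|>z)\le N^{-2}$, and set
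\[
r^2=\frac{1+\log|\cS_N|}{N}+\min_{S\in\cS_N}\{P_1\Phi_S+\pen(S)\}.
\]
For $N\ge2$, the total variation distance between the laws of $\w S$ under $P_0^{\otimes N}$ and $P_1^{\otimes N}$ is at most $CB^2\lambda^2Nr^2z+1/N$, where $C$ is universal.
\end{theo}

When $\zeta$ is of size $z$, the two samples can be told apart once $Nz^2\to\infty$. The theorem shows that the E.R.M. ignores the difference up to $z$ of order $1/(B^2\lambda^2Nr^2)$, which can be much larger than $N^{-1/2}$.

\subsection{Suboptimality}

\begin{theo}\label{thm:erm}
Grant Assumptions~\ref{ass:loss} and~\ref{ass:class}, and let $1\le\lambda\le N^{1/60}$. Then
\begin{align}
\liminf_{N\to\infty}\ N^{\frac{2\beta}{2\beta+1}}\sup_{b\in\Theta_\delta}\E\,\cE_b(g_{\w S})&\ge\cC(\Jd^\circ),\label{eq:erm1}\\
\liminf_{N\to\infty}\ N^{\frac{2\alpha+2}{2\alpha+3}}\sup_{b\in\Theta_\delta}\E\,\cE_b(g_{\w S})&>0.\label{eq:erm2}
\end{align}
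\end{theo}

By~\eqref{eq:C} and~\eqref{eq:erm1}, an E.R.M. asymptotically needs at least $\cA(\Jd^\circ)/\cA(\Jg^\circ)$ times as many paths as the best plug-in classifier to achieve the same worst-case risk.

\begin{coro}\label{cor:gap}
\begin{enumerate}
\item[(i)] If $\beta>\alpha+1$, the worst-case excess risk of every E.R.M. covered by Theorem~\ref{thm:erm} exceeds that of $\w g_{K,1}$ by a factor of order at least $N^{\frac1{2\alpha+3}-\frac1{2\beta+1}}$.
\item[(ii)] For all $\alpha$, $\beta$ and $b^\circ$, we have $\cA(\Jd^\circ)>\cA(\Jg^\circ)$.
\item[(iii)] If $p_0=p_1$ and $b^\circ\equiv(-\vartheta,\vartheta)$ with $\vartheta\ge1$, then $\cA(\Jd^\circ)/\cA(\Jg^\circ)\ge\exp(\vartheta^2/2-C\vartheta)$, where $C$ depends only on $A$.
\end{enumerate}
\end{coro}

For example, when $\alpha=2$ none of these procedures beats $N^{-6/7}$, however smooth the contrast, while the plug-in rate approaches $N^{-1}$.

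The reason is that the common drift does not cancel in~\eqref{eq:L}. It enters through $\int fm\,dt$, so it must be known in the weak norm $|\cdot|_{-1}$. The increments of the paths reveal it in that norm at the rate $N^{-1/2}$. An E.R.M. has to recover it from the labels, which is a nonparametric regression problem of regularity $\alpha+1$.

\section{Discussion}\label{sec:disc}

For diffusion paths, the law of the features carries information on the Bayes rule, and empirical risk minimization discards it. Theorems~\ref{thm:minimax} and~\ref{thm:erm} quantify the loss when model~\eqref{eq:model} is correct. They say nothing on misspecified models, where an E.R.M. may well be preferable.

Like the fast rates of~\cite{DE,E26}, our results concern two classes and a unit diffusion coefficient. The lower bounds apply in particular to discretely observed paths. The upper bound uses continuous records, and we have not treated a data-driven choice of the bandwidth profile. Theorem~\ref{thm:erm} does not cover the hinge and $0$--$1$ losses, nor the limit $\lambda=\infty$ in~\eqref{eq:erm}. We have also not shown that some E.R.M. attains~\eqref{eq:erm1}.

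\newpage
\begin{center}\Large\bf Appendix\end{center}
\appendix

Constants $C,c>0$ may change from line to line and may depend on $q$. They do not depend on $N$ or on $b\in\Theta_\delta$. From~\cite[Chapter~1]{Nua} we use the chain rule, the Poincar\'e inequality, Meyer's inequality $\|D^*U\|_q\le C\|U\|_{1,q}$, and the identity $D^*(HU)=HD^*U-D_UH$, where $D_UH=\langle DH,U\rangle_\HH$. We put $G=\sqrt{Q_0Q_1}$, so that
\[
|Q_1-Q_0|=2G\sinh(|L|/2),\qquad Q_0+Q_1=2G\cosh(L/2).
\]

\section{Technical results}

\begin{lemme}\label{lem:mom}
Let $T\subset[0,1]$ be an interval of length $\tau$, and let $q\ge2$ and $j\in\{1,2\}$. Under $\PW$,
\begin{gather*}
\Big\|\int_Tu\,dX\Big\|_q+\Big\|\int_Tu^2dt\Big\|_q^{1/2}\le C\tau^{1/4}|u|_0,\qquad\Big\|\int_Tu\,dt\Big\|_q\le C|u|_{-1},\\
\Big\|\int_Tu\,dX\Big\|_{j,q}\le C|u|_j,\qquad\Big\|\int_Tu\,dt\Big\|_{j,q}\le C|u|_{j-1}.
\end{gather*}
\end{lemme}

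\begin{proof}
By density we may take $u$ smooth. From any starting point, the mean of $\int_0^\tau u^2dt$ is at most $\sqrt\tau|u|_0^2$. By the Markov property, the $k$-th moment of $\int_Tu^2dt$ is then at most $k!(\sqrt\tau|u|_0^2)^k$. The Burkholder inequality completes the first bound.

For the second, write $u=v-v''$, so that $|v|_\infty\le|v|_1=|u|_{-1}$. It\^o's formula expresses $\int_Tv''dt$ through two values of $v$ and $\int_Tv'dX$, and the first bound applies.

The other bounds follow by applying, once or twice, the formulas
\[
D_t\int_Tu\,dX=\one_T(t)u(X_t)+\int_{T\cap[t,1]}u'dX,\qquad D_t\int_Tu\,dt=\int_{T\cap[t,1]}u'dt.\qedhere
\]
\end{proof}

On $\Theta_\delta$, the difference $b-b^\circ$ is bounded in $H^2$, so $b$ and $b'$ are uniformly bounded. Hence $L$ and $\log Q_k$ are bounded in every $\DD^{2,q}$, and $Q_k$ and $G^{\pm1}$ are bounded in every $\DD^{1,q}$. The maps $t\mapsto D_tL$ and $t\mapsto D_t\log G$ are bounded and $\frac12$-H\"older in every $L^q$. Moreover,
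\begin{equation}\label{eq:lip}
\|\log Q_{k,b}-\log Q_{k,\tilde b}\|_q\le C|b-\tilde b|_0\qquad(b,\tilde b\in\Theta_\delta).
\end{equation}
By the Cauchy--Schwarz inequality, moment bounds under $\PW$ carry over to the law of $X$ in either class. We also use $|u|_{-1}\le\int|u|$.

\medskip
For $\tau\le1/2$, let $T_\tau=[1-\tau,1]$ in case (a) of Assumption~\ref{ass:center}, and $T_\tau=[0,\tau]$ in case (b). Let $\HH_\tau\subset\HH$ consist of the paths that vanish outside $T_\tau$. The next lemma says that $L$ can be moved by changing the path on $T_\tau$ only.

\begin{lemme}\label{lem:U}
There is an $\HH_\tau$-valued variable $U_\tau$ such that $D_{U_\tau}L=1$ and $\|U_\tau\|_{1,q}\le C\tau^{-3}$ for all $q$.
\end{lemme}

\begin{proof}
Let $\Pi$ be the orthogonal projection on $\HH_\tau$, and let $0<\sigma\le\tau$.

In case (a), $|f|\ge c$ for small $\delta$. With $\varphi(t)=(t-1+\sigma)_+/\sigma$,
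\[
D_\varphi L=\frac1\sigma\int_{1-\sigma}^1f(X_t)dt+\int_0^1\varphi(t)f'(X_t)dX_t-\int_0^1\varphi(t)(fm)'(X_t)dt .
\]
The first term has modulus at least $c$. The others are $O(\sqrt\sigma)$ in every $L^q$.

In case (b), $f-f^\circ$ is bounded in $H^3$ and $m-m^\circ$ in $H^2$. By interpolation, $V'$ is uniformly close to $(V^\circ)'$ for small $\delta$. So $|V'|\ge c$ on a fixed interval around $0$. It\^o's formula gives
\[
L=\log(p_1/p_0)+\int_0^{X_1}f(x)dx-\int V\,dt .
\]
For the tent $\varphi$ of height one on $[0,\sigma]$, we get $D_\varphi L=-\int_0^\sigma\varphi(t)V'(X_t)dt$. Its modulus is at least $c\sigma/2$, unless $X$ leaves the interval before time $\sigma$.

In both cases $\varphi\in\HH_\tau$ and $|\varphi|_\HH\le2\sigma^{-1/2}$. Therefore $\PW(|\Pi DL|_\HH<c\sigma^{3/2})\le C_q\sigma^q$ for all $q$ and all $\sigma\le\tau$. It follows that $\|\,|\Pi DL|_\HH^{-1}\|_q\le C\tau^{-3/2}$. Take $U_\tau=\Pi DL/|\Pi DL|_\HH^2$, whose derivative has norm at most $3|D^2L|/|\Pi DL|_\HH^2$.
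\end{proof}

\begin{lemme}\label{lem:dens}
Let $H\in\bigcap_q\DD^{1,q}$. The measure $\EW[H;L\in da]$ has a continuous density, given for every $\tau$ by
\[
\rho_H(a)=\EW\big[\one_{\{L>a\}}D^*(HU_\tau)\big].
\]
Set $\Lambda(H)=\rho_H(0)$. For all $a\ne0$ and $q\ge2$,
\begin{align}
|\rho_H(a)-\Lambda(H)|&\le C|a|^{1-1/q}\|D^*(HU_\tau)\|_q,\label{eq:hold}\\
|\Lambda(H)|&\le C|a|^{-1/q}\big(\|H\|_q+|a|\,\|H\|_{1,2q}\big).\label{eq:trace}
\end{align}
In particular, if $H\preceq a_N$ with $a_N\ge N^{-C}$, and $|DH|_\HH\preceq1$, then $\Lambda(H)\preceq a_N$.
\end{lemme}

\begin{proof}
For a smooth compactly supported $\kappa$ with primitive $\kappa_1(a)=\int_{-\infty}^a\kappa$, we have
\[
\EW[H\kappa(L)]=\EW[HD_{U_\tau}\kappa_1(L)]=\EW[\kappa_1(L)D^*(HU_\tau)]=\int\kappa\rho_H .
\]
Taking $H=1$ and $\tau=1/2$ shows that $L$ has a bounded density. H\"older's inequality then gives continuity and~\eqref{eq:hold}.

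Averaging~\eqref{eq:hold} over $[0,|a|]$ compares $\Lambda(H)$ with $|a|^{-1}\EW[H;0<L<|a|]$. This is at most $C|a|^{-1/q}\|H\|_q$ in modulus, which proves~\eqref{eq:trace}. For the last claim, take $a=N^{-C}$ and $q$ large.
\end{proof}

\begin{lemme}\label{lem:decor}
Let $T\subset[0,1]$ be an interval and $H=(\int_Te\,dX)^2-\int_Te^2dt$. For every $C^1$ function $\kappa$ and every integer $n\ge1$,
\[
\big|\EW[HG\kappa(L)]\big|\le C\,(|\kappa|_\infty+|\kappa'|_\infty)\,|e|_0\,\big(n^{-1/4}|e|_0+n|e|_{-1}\big).
\]
\end{lemme}

\begin{proof}
Assume $|\kappa|_\infty+|\kappa'|_\infty=1$. Let $M_t=\int_{T\cap[0,t]}e\,dX$ and $Z_t=M_t\,D_t(G\kappa(L))$. Since $H=2\int_TM_te(X_t)dX_t$, duality gives
\[
\EW[HG\kappa(L)]=2\,\EW\int_TZ_t\,e(X_t)\,dt .
\]
By Lemma~\ref{lem:mom} and the remarks after it, $\|Z_t\|_2\le C|e|_0$ and $\|Z_t-Z_{t'}\|_2\le C|e|_0|t-t'|^{1/4}$.

Cut $T$ into $n$ equal pieces and freeze $Z$ on each. Each frozen term is at most $C|e|_0|e|_{-1}$ by Lemma~\ref{lem:mom}. The freezing error is at most $Cn^{-1/4}|e|_0\int_0^1\|e(X_t)\|_2dt$, and $\|e(X_t)\|_2\le t^{-1/4}|e|_0$.
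\end{proof}

\begin{lemme}\label{lem:op}
Let $k(x,v)$ vanish for $x\notin\cI'$ and satisfy $|k|+|\partial_xk|\le C(1+|v|)^{-3}$. Define $T_hu(x)=\int k(x,v)u(x-hv)dv$. The operators $T_h$ are uniformly bounded on $L^2$, and
\[
\limsup_{h\to0}\|T_h\|\le\sup_{x}|\mathcal Fk(x,\cdot)|_\infty .
\]
If $\int k(x,v)dv=0$ for all $x$, then $|T_hu|_{-1}\le Ch|u|_0$.
\end{lemme}

\begin{proof}
Boundedness follows from Young's inequality. Take finitely many smooth $\chi_i$, supported within distance $\vs$ of points $x_i$, with $\sum\chi_i^2\le1$ and equality on $\cI'$. Then $|T_hu|_0^2=\sum_i|\chi_iT_hu|_0^2$.

Let $T_h^i$ be the convolution operator obtained by freezing $x=x_i$. Replacing each $\chi_iT_h$ by $\chi_iT_h^i$ changes the square root of this sum by at most $C\vs|u|_0$. The commutator of $\chi_i$ and $T^i_h$ has norm $O(h)$. Plancherel's theorem, applied to $T_h^i(\chi_iu)$, gives the bound on $\|T_h\|$ when $h\to0$ and then $\vs\to0$.

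If $k$ has mean zero in $v$, the adjoint is
\[
T_h^*\varphi(y)=\int\big[k(y+hv,v)\varphi(y+hv)-k(y,v)\varphi(y)\big]dv ,
\]
whose $L^2$ norm is at most $Ch|\varphi|_1$.
\end{proof}

\section{Proofs of Section~\ref{sec:model}}

\subsection{Proof of Proposition~\ref{prop:w}}

The density of $L$ under the law of $X$ is $\rho_{Q_0+Q_1}$, which is bounded. This proves the first claim.

\paragraph*{Construction of $w$.}
Let $k_j$ be a nonnegative even mollifier at scale $2^{-j}$, and $\ell_j(x)=\int_0^1k_j(X_t-x)dt$. By Lemma~\ref{lem:mom}, $\ell_{j+1}(x)-\ell_j(x)$ is $O(2^{-j/2})$ in every $L^q$ and $O(2^{j/2})$ in every $\DD^{1,q}$. By~\eqref{eq:trace} with $a=2^{-j}$ and $q=4$, the sequence $\Lambda(G\ell_j(x))$ converges uniformly in $(b,x)$. Call its limit $w_b(x)$.

For fixed $j$,~\eqref{eq:hold} shows that $\Lambda(G\ell_j(x))$ is the uniform limit of $a^{-1}\EW[G\ell_j(x);0<L<a]$ as $a\downarrow0$. This quantity is nonnegative. It is continuous in $(b,x)$ by~\eqref{eq:lip}, because $L$ has no atoms. So $w$ has both properties. Integrating against $u$ and using Lemma~\ref{lem:mom}, we get
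\begin{equation}\label{eq:w}
\Lambda\Big(G\int u\,dt\Big)=\int u\,w_b .
\end{equation}
This is the stated limit, since $Q_0+Q_1=2G\cosh(L/2)$.

\paragraph*{Positivity.}
Take $b=b^\circ$, and suppose that $\Lambda(1)=0$. Let $F(a)=\PW(|L|\le a)$. H\"older's inequality gives $\rho_1\le CF(a)^{7/8}$ on $[-a,a]$. Thus $F(a)\le CaF(a)^{7/8}$, that is, $F(a)\le Ca^8$. By the Poincar\'e inequality, the variance of $\min(L_+/a,1)$ is at most $Ca^{-2}F(a)^{1/2}$, which tends to $0$. Then $g^*$ is constant, a contradiction. So $\Lambda(1)>0$.

Let $u\ge0$ be smooth and supported near $0$, with $u(0)>0$. The variable $H=G\int u\,dt$ has negative moments of all orders, because so does the exit time of $X$ from an interval around $0$. The Cauchy--Schwarz inequality gives $\Lambda(1)^2\le\Lambda(H)\Lambda(1/H)$, hence $\int uw^\circ>0$. So $w^\circ>0$ on some open interval as close to $0$ as we wish. Under either (a) or (b), $f^\circ$ cannot vanish identically on such an interval.\qed

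\subsection{Proof of Theorem~\ref{thm:exp}}

Let $\cE_b'(g)=\EW[G|L|\one_{\{g\ne g^*\}}]$, which is at most $\cE_b(g)$. By~\eqref{eq:cond} and Lemma~\ref{lem:mom}, $\Delta\preceq\eps$. The rule $g=\one_{\{L+\Delta>0\}}$ can differ from $g^*$ only when $|L|\le|\Delta|$. Hence $\cE_b(g)-\cE'_b(g)\preceq\eps^3$, and it suffices to expand $\cE'_b(g)$. Since $L$ has a bounded density, $\PW(|L|\le|\Delta|)\preceq\eps$.

\paragraph*{Reduction to the boundary.}
The event $\{g=0,\,g^*=1\}$ is $\Omega=\{0<L\le\Delta_-\}$, where $\Delta_-$ is the negative part of $\Delta$. Let $U=U_{1/2}$ and $Z=\min(L_+,\Delta_-)$. The chain rule for a minimum gives
\[
\tfrac12D_U(Z^2)=L\one_\Omega+\one_{\{L>\Delta_-\}}\Delta_-D_U\Delta_- .
\]
Multiply by $G$ and integrate by parts. This yields the first line below, and the second is the definition of $\Lambda$:
\begin{align*}
\EW[GL\one_\Omega]&=\EW\big[\tfrac12Z^2D^*(GU)-\one_{\{L>\Delta_-\}}G\Delta_-D_U\Delta_-\big],\\
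\tfrac12\Lambda(G\Delta_-^2)&=\EW\big[\one_{\{L>0\}}\big(\tfrac12\Delta_-^2D^*(GU)-G\Delta_-D_U\Delta_-\big)\big].
\end{align*}
The two integrands on the right agree outside $\Omega$. By H\"older's inequality, the two lines differ by $\preceq\eps(\eps^2+\eps N^{-c})$. The event $\{g=1,\,g^*=0\}$ is treated in the same way with $-L$, $-\Delta$ and $-U$. Therefore
\[
\cE'_b(g)=\tfrac12\Lambda(G\Delta^2)+o(\eps^2).
\]

\paragraph*{Removal of a short time interval.}
Let $\tau=N^{-c/200}$ and $T=[0,1]\setminus T_\tau$. Put $M=\int_Te\,dX$ and $H=M^2-\int_Te^2dt$. By Lemma~\ref{lem:mom}, $\Delta-M\preceq\eps\tau^{1/4}$ and $\int_{T_\tau}e^2dt\preceq\eps^2\tau^{1/2}$. All these variables have Malliavin derivatives $\preceq1$. The last claim of Lemma~\ref{lem:dens} and~\eqref{eq:w} give
\[
\Lambda(G\Delta^2)=\int e^2w_b+\Lambda(GH)+o(\eps^2).
\]

\paragraph*{The remaining term.}
The variable $H$ depends only on the path on $T$, so $D_{U_\tau}H=0$. Thus
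\[
D^*(GHU_\tau)=HD^*(GU_\tau)\preceq\eps^2\tau^{-3}.
\]
Let $\kappa$ be a probability density on $[-\tau^8,\tau^8]$ with $|\kappa|_\infty+|\kappa'|_\infty\le C\tau^{-16}$. By~\eqref{eq:hold} with $q=2$,
\[
\Lambda(GH)-\EW[HG\kappa(L)]\preceq\eps^2\tau .
\]
Lemma~\ref{lem:decor} with $n=\lceil N^{c/2}\rceil$ gives $\EW[HG\kappa(L)]\preceq\eps^2\tau^{-16}N^{-c/8}$. As $16/200<1/8$, we obtain $\Lambda(GH)=o(\eps^2)$. This proves the expansion for both $\cE_b$ and $\cE_b'$.\qed

\section{Proofs of Section~\ref{sec:plug}}

\subsection{Proof of Theorem~\ref{thm:minimax}\,(i)}

Let $\eps=h^\beta=(Nh)^{-1/2}$ and $d=f-f^r$. Define $\mathcal Ku(x)=\chi(x)(K_{hs(x)}*u)(x)$. Given the first $N'$ observations, the mean of $Z_k(u)$ is $\int u(b_k-b_k^r)\mu_k/\w\mu_k$. Hence
\[
e:=\w f-f=(\mathcal Kd-d)+\mathcal K(d_1-d_0)+\Xi,\qquad d_k=(b_k-b^r_k)(\mu_k/\w\mu_k-1),
\]
where $\Xi$ is conditionally centered. We repeatedly use the following fact: an average of $n$ independent copies of a centered variable $Z$ has $L^q$ norm at most $Cn^{-1/2}\|Z\|_q$.

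\paragraph*{Estimation of the weights.}
Uniformly in $x\in\cI$, we have $\mu_k(x)/\w\mu_k(x)-1\preceq N^{-1/2}$. So the middle term has $L^2$ norm $\preceq N^{-1/2}=\eps h^{1/2}$, and $H^1$ norm $\preceq\eps h^{-1/2}$.

\paragraph*{Bias term.}
Define $\Gamma$ by $\mathcal F\Gamma(\omega)=(1-\mathcal FK(\omega))/(i\omega)^\beta$. Then $|\mathcal F\Gamma|\le1$ and $\int\Gamma=0$. The Fourier transforms of $\Gamma(v)$ and $v\Gamma'(v)$ are integrable with all their derivatives, so both functions are bounded and decay rapidly. We have
\[
d-\mathcal Kd=\eps\,s^\beta\,T_hd^{(\beta)},
\]
where $T_h$ is the operator of Lemma~\ref{lem:op} with $k(x,v)=\chi(x)\Gamma(v/s(x))/s(x)$. Thus the bias is $O(\eps)$ in $L^2$ and $O(\eps h)$ in $H^{-1}$.

The multiplier $1-\mathcal FK(hs(x)\omega)$ and its derivative in $x$ are bounded on $\cI'$, and vanish for $|\omega|\le c/h$. So the derivative of the bias is at most $C\int_{|\omega|>c/h}|\omega\,\mathcal Fd|\le Ch^{\beta-3/2}$. For the same reason, the smooth part $f^\circ-f^r$ of $d$ contributes $o(\eps)$ to the bias. Lemma~\ref{lem:op}, applied to $(f-f^\circ)^{(\beta)}$, now gives
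\begin{equation}\label{eq:bias}
\int w_b\,(\mathcal Kd-d)^2\le\eps^2\Big(R^2\max_{\cI'}(w_bs^{2\beta})+o(1)\Big).
\end{equation}

\paragraph*{Estimation term.}
An observation of class $k$ contributes to $\w f(x)$ through the variable
\[
\int_0^1 u(X_t)\,dW_t+\int u\,(b_k-b_k^r)\,dt,\qquad u=\chi(x)K_{hs(x)}(x-\cdot)\one_\cI/\w\mu_k .
\]
By Lemma~\ref{lem:mom}, the first integral is $\preceq h^{-1/2}$ and the second is $\preceq1$. So $\Xi(x)\preceq\eps$. Differentiating the kernel gives $\Xi'(x)\preceq\eps/h$.

The coefficient $\mathcal F\Xi(\omega)$ is a centered average of the same type, with the bounded test function $\mathcal K^*(e^{-i\omega\,\cdot})$ in place of the kernel. Hence $\mathcal F\Xi(\omega)\preceq N^{-1/2}$ uniformly in $\omega$, and $|\Xi|_{-1}\preceq N^{-1/2}$.

Finally, $\sum_k\E[\mu_k/\w\mu_k^2]$ converges to $1/\Jg$ uniformly on $\cI$. The It\^o isometry yields
\begin{align}
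\E\int w_b\,\Xi^2&\le\frac{1+o(1)}N\int_{\cI'}\int_\cI\frac{w_b(x)K_{hs(x)}(x-y)^2}{\Jg(y)}\,dy\,dx+o(\eps^2)\notag\\
&=\eps^2\Big(|K|_0^2\int_\cI\frac{w_b}{s\Jg}+o(1)\Big).\label{eq:var}
\end{align}

\paragraph*{Common drift.}
The same decomposition applies to $\w m-m$, with bandwidth $N^{-1/4}$. Since $m-m^r$ is bounded in $H^2$, the bias is $O(N^{-1/2})$ in $L^2$. Thus $|\w m-m|_{-1}\preceq N^{-1/2}$ and $|\w m-m|_0\preceq N^{-3/8}$. Consider
\[
v=\w f\,\w m-fm=f(\w m-m)+me+e(\w m-m).
\]
Multiplication by $f$ or $m$ is bounded on $H^{-1}$, and the last term has $L^1$ norm $\preceq\eps N^{-3/8}$. So $|v|_{-1}\preceq\eps h^{1/2}$. Since $|e|_\infty\le|e|_1\preceq h^{1/2}$, we also have $|v|_0\preceq h^{1/2}$.

\paragraph*{Conclusion.}
We have
\[
\w L-L=\log\frac{\w p_1p_0}{\w p_0p_1}+\int e\,dX-\int v\,dt,
\]
and the first term is $\preceq N^{-1/2}$. By Markov's inequality, all the bounds above on this term, on $e$ and on $v$ hold up to a deterministic factor $N^{o(1)}$, outside a set of learning samples of probability $N^{-2}$. For the remaining samples, Lemma~\ref{lem:mom} shows that~\eqref{eq:cond} holds with $N^{-c}=h^{1/2}$. Theorem~\ref{thm:exp},~\eqref{eq:bias} and~\eqref{eq:var} give, uniformly on $\Theta_\delta$,
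\[
\E\,\cE_b(\w g_{K,s})\le\frac{\eps^2}2\Big(R^2\max_{\cI'}(w_bs^{2\beta})+|K|_0^2\int_\cI\frac{w_b}{s\Jg}+o(1)\Big).
\]
This proves the rate.

As $\delta\to0$, we may replace $w_b$ and $\Jg$ by their values at $b^\circ$. Let $\mathcal FK$ approach $(1-|\omega|^\beta)_+$ in $L^2$. Let $s$ approach $s_*(w^\circ+\vs)^{-1/(2\beta)}$ uniformly on $\cI'$, and let $\vs\to0$. The bracket is then at most, in the limit,
\[
R^2s_*^{2\beta}+\frac{2\beta^2\,\cA(J)}{\pi(\beta+1)(2\beta+1)\,s_*},\qquad J=\Jg^\circ .
\]
This equals $(2\beta+1)R^2s_*^{2\beta}=2\cC(J)$ for the choice
\begin{equation}\label{eq:sstar}
s_*^{2\beta+1}=\frac{\beta\,\cA(J)}{\pi(\beta+1)(2\beta+1)R^2}.
\end{equation}
\qed

\subsection{A Bayesian lower bound}

The two lemmas below serve for all three lower bounds. Fix an integer $\gamma\ge2$, a radius $r>0$, a compact interval $\cJ\subset\cI$ on which $w^\circ\not\equiv0$, and a positive continuous function $J$. Let $\cA$, $\cC$ and $s_*$ be given by~\eqref{eq:C} and~\eqref{eq:sstar}, with $(\gamma,r,\cJ)$ in place of $(\beta,R,\cI)$. Put $h=N^{-1/(2\gamma+1)}$ and $\eps=h^\gamma$.

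\begin{lemme}\label{lem:prior}
Let $\cC'<\cC$. For each $N$, there are a linear map $\theta\mapsto e_\theta\in C_c^\infty(\cJ)$ on a Euclidean space and a prior with convex support in $\{|\theta|\le C\eps\}$, with the following properties.
\begin{enumerate}
\item[(i)] For all $\theta$ and $-1\le j\le\gamma$, we have $|e_\theta|_j\le Ch^{-j}|\theta|$.
\item[(ii)] We have $|e_\theta^{(\gamma)}|_0\le r$ with prior probability $1-O(e^{-c/h})$.
\item[(iii)] Consider a regular experiment whose Fisher information satisfies
\begin{equation}\label{eq:fisher}
u^\top I_N(\theta)u\le N\Big(\int Je_u^2+o(1)|u|^2\Big),
\end{equation}
uniformly in $u$ and in $\theta$ in the support. The posterior mean $\bar\theta$ then obeys $\frac12\E\int w^\circ e_{\bar\theta-\theta}^2\ge\cC'\eps^2$ for large $N$.
\end{enumerate}
\end{lemme}

\begin{proof}
Fix a small $\vs>0$. Cut $\cJ$ into intervals $[x_i,x_i+l]$ of small fixed length $l$. Let $w_i$ be the minimum of $w^\circ$ and $J_i$ the maximum of $J$ on the $i$-th interval, and discard the intervals with $w_i=0$. Let $0\le\chi_i\le1$ be smooth and supported inside the $i$-th interval, with $\int\chi_i^2\ge(1-\vs)l$. Put
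\[
\omega_j=\pi j/l,\qquad v_{ij}=s_*w_i^{-1/(2\gamma)}h\omega_j,\qquad\psi_{ij}(x)=\chi_i(x)\sqrt{2/l}\,\sin(\omega_j(x-x_i)).
\]
We keep the $O(1/h)$ pairs with $\vs\le v_{ij}<1$, and set $e_\theta=\sum\theta_{ij}\psi_{ij}$.

Under the prior, $\theta_{ij}=(\sigma_{ij}/N)^{1/2}\,t_{ij}$, where $\sigma_{ij}=(v_{ij}^{-\gamma}-1)/J_i$. The $t_{ij}$ are independent copies of a variable with a $C^1$ density supported on a compact interval, second moment at most $1-\vs$, and Fisher information at most $1+2\vs$. A smoothly truncated Gaussian has these properties.

The sines are orthonormal on each interval, and so are the cosines. All frequencies are of order $1/h$. This gives (i), by Leibniz's rule for $j\ge0$ and by one integration by parts for $j=-1$. It also gives, on the support of the prior,
\[
|e_\theta^{(\gamma)}|_0\le\Big(\sum\omega_j^{2\gamma}\theta_{ij}^2\Big)^{1/2}+O(h).
\]
By Riemann summation and~\eqref{eq:sstar},
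\[
\frac1N\sum\omega_j^{2\gamma}\sigma_{ij}\le\frac{\cA+o(1)}{\pi s_*^{2\gamma+1}}\int_0^1(v^\gamma-v^{2\gamma})dv=r^2+o(1).
\]
Each term $\omega_j^{2\gamma}\theta_{ij}^2$ is $O(h)$, so Hoeffding's inequality proves (ii).

The multivariate van Trees inequality~\cite{GL} states that $\E(\bar\theta-\theta)(\bar\theta-\theta)^\top$ dominates the inverse of the sum of $\E I_N(\theta)$ and the Fisher information of the prior. By~\eqref{eq:fisher}, $I_N(\theta)$ is dominated by the diagonal matrix with entries $N(J_i+o(1))$. Hence
\[
\E\int w^\circ e_{\bar\theta-\theta}^2\ge\frac1N\sum\frac{\int w^\circ\psi_{ij}^2}{J_i+o(1)+(1+2\vs)/\sigma_{ij}}
\ge\frac{1-\vs-o(1)}{(1+2\vs)N}\sum\frac{w_i}{J_i}(1-v_{ij}^\gamma).
\]
Divide by $\eps^2$, let $N\to\infty$, and then let $l,\vs\to0$. The right-hand side tends to $\gamma\cA/(\pi(\gamma+1)s_*)=2\cC$.
\end{proof}

The next lemma passes from estimation to arbitrary classifiers. We write $L_\theta$, $G_\theta$ and $\cE_\theta$ for the objects attached to a pair of drifts $b_\theta$.

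\begin{lemme}\label{lem:red}
Suppose that, for $\theta$ in the support of the prior, $b_\theta$ lies in the set $\Theta_\delta$ defined with some larger fixed radius, and that $|b_\theta-b^\circ|_0\le Ch^2$. Suppose also that
\begin{equation}\label{eq:rem}
L_\theta=L^\circ+\int e_\theta\,dX+\varrho_\theta,\qquad\|\varrho_\theta\|_q\le Ch^{1/2}|\theta|,\qquad\|\varrho_\theta\|_{1,q}\le Ch .
\end{equation}
Let $\w g$ be any classifier, possibly randomized, built from an experiment that satisfies~\eqref{eq:fisher}. Then its Bayes risk satisfies $\E\,\cE_\theta(\w g)\ge(\cC'-o(1))\eps^2$.
\end{lemme}

\begin{proof}
By interpolation, $|b_\theta-b^\circ|_\infty\to0$, so the results of Section~\ref{sec:model} apply with the larger radius. Define
\[
\cE''_\theta(g)=\EW\big[G^\circ|L_\theta|\one_{\{g\ne g^*_\theta\}}\big]=\EW\big[G^\circ\big((L_\theta)_+-gL_\theta\big)\big].
\]
By~\eqref{eq:lip}, $\log(G_\theta/G^\circ)\preceq h^2$. So, for large $N$ and every $g$,
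\[
|\cE''_\theta(g)-\cE'_\theta(g)|\le h\,\cE'_\theta(g)+N^{-2}.
\]
Let $\bar L$ be the posterior mean of $L_\theta$. The posterior mean of $\cE''_\theta(g)$ is minimized by $\bar g=\one_{\{\bar L>0\}}$. Hence
\[
\E\,\cE_\theta(\w g)\ge(1-2h)\,\E\,\cE'_\theta(\bar g)-2N^{-2}.
\]
By~\eqref{eq:rem}, Lemma~\ref{lem:prior}\,(i) and Minkowski's inequality, the pair $\Delta=\bar L-L_\theta$, $e=e_{\bar\theta-\theta}$ satisfies~\eqref{eq:cond} with $N^{-c}=h^{1/2}$, uniformly in $\theta$ and in the data. The expansion of $\cE'$ and the continuity of $w$ give
\[
\cE'_\theta(\bar g)=\frac12\int w^\circ e_{\bar\theta-\theta}^2+o(\eps^2).
\]
We conclude by Lemma~\ref{lem:prior}\,(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}\,(ii)}

Take $(\gamma,r,\cJ)=(\beta,R,\cI)$. For a smooth function $\nu:\R\to[0,1]$, put
\[
b_{\theta,1}=b_1^\circ+\nu e_\theta,\qquad b_{\theta,0}=b_0^\circ-(1-\nu)e_\theta .
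\]
Then $f_\theta=f^\circ+e_\theta$ and $m_\theta=m^\circ+(\nu-\frac12)e_\theta$. By Lemma~\ref{lem:prior} and Leibniz's rule, $b_\theta\in\Theta_\delta$ with prior probability $1-O(e^{-c/h})$.

The function $f_\theta m_\theta-f^\circ m^\circ$ is the sum of a smooth multiple of $e_\theta$ and of $(\nu-\frac12)e_\theta^2$. Its $H^{-1}$ norm is at most $C(h|\theta|+|\theta|^2)$, and its $L^2$ norm is at most $C|\theta|$. So Lemma~\ref{lem:mom} gives~\eqref{eq:rem}.

By Girsanov's formula, the Fisher information of the learning sample in the direction $u$ is
\[
N\int\big(\nu^2\mu_1+(1-\nu)^2\mu_0\big)e_u^2,
\]
with $\mu_k$ computed at $b_\theta$. Thus~\eqref{eq:fisher} holds with $J=\nu^2\mu_1^\circ+(1-\nu)^2\mu_0^\circ$. Since $\cE\le1$, Lemma~\ref{lem:red} bounds the normalized minimax risk from below by $\cC(J)$ in the limit. As $\nu$ tends uniformly on $\cI$ to $\mu_0^\circ/(\mu_0^\circ+\mu_1^\circ)$, the function $J$ tends to $\Jg^\circ$. The constant is positive by Proposition~\ref{prop:w}.\qed

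\section{Proofs of Section~\ref{sec:erm}}

\subsection{Proof of Theorem~\ref{thm:transfer}}

Write $O_j=(X^j,Y_j)$. By the Gumbel-max identity, the law of $\w S$ given the sample is
\[
\Pi(S)\propto\exp\Big(-\lambda\sum_{j\le N}\Phi_S(O_j)-\lambda N\pen(S)\Big).
\]
Let $\Pi'$ be defined in the same way without the term $j=N$. We use $\Pi[\cdot]$ and $\Pi'[\cdot]$ for averages over $S$.

For $u\in[0,1]$, draw the sample from $P_u=(1-u)P_0+uP_1$, and write $\E_u$ for the expectation. All the $P_u$ share the same regression function. So $\bar\Phi_S(x)=\E[\Phi_S\mid X=x]$ does not depend on $u$. By Assumption~\ref{ass:loss}, it is nonnegative and $P_u\Phi_S^2\le BP_u\Phi_S$.

\paragraph*{Localization.}
Splitting according to whether $|\zeta|\le z$ gives $P_u\Phi_S\le2P_1\Phi_S+BN^{-2}$. The mean energy of a Gibbs measure exceeds the minimal energy by at most $\log|\cS_N|/\lambda$. Since $\pen\ge0$,
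\[
\E_u\Pi\Big[\sum_{j\le N}\Phi_S(O_j)\Big]\le CBNr^2 .
\]
The bounds $e^x\le1+x+x^2$ on $[-1,1]$ and $e^x\le1+2x$ on $[0,1]$ yield
\[
P_u\exp\Big(\frac{P_u\Phi_S-2\Phi_S}{4B}\Big)\le1,\qquad P_u\exp\Big(\frac{\Phi_S^2-2P_u\Phi_S^2}{B^2}\Big)\le1 .
\]
By independence and Jensen's inequality,
\begin{align*}
\E_u\max_S\sum_j\big(P_u\Phi_S-2\Phi_S(O_j)\big)&\le4B\log|\cS_N|,\\
\E_u\max_S\sum_j\big(\Phi_S^2(O_j)-2P_u\Phi_S^2\big)&\le B^2\log|\cS_N| .
\end{align*}
The first line gives $\E_u\Pi[P_u\Phi_S]\le CBr^2$, and the same argument applies to $\Pi'$. Now $\Pi'$ is independent of $O_N$, while $\Pi$ is symmetric in the observations. Using the second line for $\Pi$, we obtain
\begin{equation}\label{eq:loc}
\E_u\Big(\Pi'[\bar\Phi_S(X^N)]+\Pi'[\Phi_S^2(O_N)]+\Pi[\Phi_S^2(O_N)]\Big)\le CB^2r^2 .
\end{equation}

\paragraph*{Effect of one observation.}
Fix $F\subset\cS_N$ and abbreviate $\Phi=\Phi_S(O_N)$. The measures $\Pi_v\propto e^{-v\lambda\Phi}\Pi'$, for $v\in[0,1]$, interpolate between $\Pi'$ and $\Pi$. We have
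\[
\partial_v\Pi_v(F)=-\lambda\,\Pi_v\big[(\one_F-\Pi_v(F))\Phi\big],\qquad|\partial_v^2\Pi_v(F)|\le\lambda^2\,\Pi_v[\Phi^2].
\]
The law of $\Phi$ under $\Pi_v$ is stochastically decreasing in $v$. So $\Pi_v[\Phi_+^2]\le\Pi'[\Phi_+^2]$ and $\Pi_v[\Phi_-^2]\le\Pi[\Phi_-^2]$. Taylor's formula gives
\[
\Pi(F)-\Pi'(F)=-\lambda\,\Pi'\big[(\one_F-\Pi'(F))\Phi\big]+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\lambda^2\big(\Pi'[\Phi^2]+\Pi[\Phi^2]\big).
\]
Average the first term over $Y_N$, given all other variables. Because $\bar\Phi_S\ge0$, the result has modulus at most $\lambda\Pi'[\bar\Phi_S(X^N)]$. Hence, by~\eqref{eq:loc},
\begin{equation}\label{eq:one}
\E_u\Big|\E_u\big[\Pi(F)-\Pi'(F)\,\big|\,O_1,\dots,O_{N-1},X^N\big]\Big|\le CB^2\lambda^2r^2 .
\end{equation}

\paragraph*{Interpolation.}
By symmetry, and because $\int\zeta\,dP_0=0$,
\[
\frac{d}{du}\E_u\Pi(F)=N\int\big(\Pi(F)-\Pi'(F)\big)\,\zeta(X^N)\ dP_u^{\otimes(N-1)}\,dP_0(O_N).
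\]
The set $\{|\zeta|>z\}$ contributes at most $N(P_0+P_1)(|\zeta|>z)\le1/N$. On its complement, $\zeta\,dP_0=\frac{\zeta}{1+u\zeta}\,dP_u$. This factor depends only on $X^N$ and has modulus at most $2z$. By~\eqref{eq:one}, the complement contributes at most $CB^2\lambda^2Nr^2z$. It remains to integrate over $u$ and take the supremum over $F$.\qed

\subsection{Proof of Theorem~\ref{thm:erm}}

\paragraph*{Two families of drifts.}
We use Lemma~\ref{lem:prior} with $J=\Jd^\circ$.

For~\eqref{eq:erm1}, take $(\gamma,r,\cJ)=(\beta,R,\cI)$, with $f_\theta=f^\circ+e_\theta$ and $m_\theta=m^\circ$. This is the family of the proof of Theorem~\ref{thm:minimax}\,(ii) with $\nu=\frac12$. Here $|b_\theta-b^\circ|_0\le CN^{-\beta/(2\beta+1)}$.

For~\eqref{eq:erm2}, take $\gamma=\alpha+1$. By Proposition~\ref{prop:w}, we can choose $\cJ$ on which neither $w^\circ$ nor $f^\circ$ vanishes. Put
\[
f_\theta=f^\circ,\qquad m_\theta=m^\circ+\frac{e_\theta'}{2f^\circ}.
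\]
If $r$ is small enough, Lemma~\ref{lem:prior} shows that $b_\theta\in\Theta_\delta$ with prior probability $1-O(e^{-c/h})$. On the whole support, $m_\theta-m^\circ$ is bounded in $H^\alpha$ and
\[
|b_\theta-b^\circ|_0\le Ch^\alpha=CN^{-\alpha/(2\alpha+3)} .
\]
By~\eqref{eq:L} and It\^o's formula,
\[
L_\theta-L^\circ=-\frac12\int e_\theta'\,dt=\int e_\theta\,dX+\varrho_\theta,\qquad\varrho_\theta=-\int_0^{X_1}e_\theta(x)\,dx .
\]
The indicator of a subinterval of $\cI$ lies within $Ch^{1/2}$ in $L^2$ of a function of $H^1$ norm $Ch^{-1/2}$. Lemma~\ref{lem:prior}\,(i) therefore gives $|\varrho_\theta|\le Ch^{1/2}|\theta|$. Also $|D\varrho_\theta|_\HH\le|e_\theta|_\infty\le Ch$ on the support. So~\eqref{eq:rem} holds.

Both families thus satisfy the conditions of Lemma~\ref{lem:red} on $b_\theta$. In both, $L_\theta-L^\circ$ is linear in $\theta$ and $|b_\theta-b^\circ|_0\le CN^{-2/7}$.

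\paragraph*{An experiment in which only the labels are informative.}
Let $P_\theta$ be the law of $(X,Y)$ under $b_\theta$. Let $\widetilde P_\theta$ be the law under which $X$ has its distribution at $b^\circ$ and the regression function is $\eta_\theta$. The family $(\widetilde P_\theta)$ is a logistic regression model. Its Fisher information per observation in the direction $u$ is
\[
\EW\big[(Q_0^\circ+Q_1^\circ)\,\eta_\theta(1-\eta_\theta)\,(L_u-L^\circ)^2\big]
=\EW\Big[\frac{G^\circ}{2\cosh(L^\circ/2)}\Big(\int e_u\,dX\Big)^2\Big]+o(1)|u|^2 .
\]
Here we used~\eqref{eq:rem} and the bound $\|\eta_\theta-\eta^\circ\|_q\le C\eps$. By Lemma~\ref{lem:decor} with $n=\lceil h^{-1/2}\rceil$, the square may be replaced by $\int e_u^2dt$ at a cost $o(1)|u|^2$. The information is therefore $\int\Jd^\circ e_u^2+o(1)|u|^2$, which is~\eqref{eq:fisher}. By Lemma~\ref{lem:red}, every classifier trained on a sample from $\widetilde P_\theta$ has Bayes risk at least $(\cC'-o(1))\eps^2$ for the loss $\cE_\theta$.

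\paragraph*{Transfer.}
Let $b_\theta\in\Theta_\delta$. We apply Theorem~\ref{thm:transfer} with $P_1=P_\theta$ and $P_0=\widetilde P_\theta$. Here
\[
1+\zeta=\frac{Q_{0,\theta}+Q_{1,\theta}}{Q_0^\circ+Q_1^\circ},
\]
so~\eqref{eq:lip} gives $\log(1+\zeta)\preceq N^{-2/7}$. For any $\vs>0$ and large $N$, we may thus take $z=N^{-2/7+\vs}$. By Assumption~\ref{ass:class}, the quantity $Nr^2$ in that theorem is at most $3N^{1/4}$. Since $\frac14+\frac1{30}-\frac27=-\frac1{420}$, the laws of $\w S$ in the two experiments are within $\preceq N^{-1/420}$ in total variation.

\paragraph*{Conclusion.}
To compare risks of order $\eps^2$, we first make the loss nearly that small. Let $a=\eps N^{1/1000}$. Let $\widetilde g_S$ be equal to $g_S$ on $\{|L^\circ|\le a\}$, and to $\one_{\{L^\circ>0\}}$ elsewhere. This rule does not depend on $\theta$.

Since $L_\theta-L^\circ\preceq\eps$, the event $\{|L_\theta-L^\circ|\ge a\}$ has $P_\theta$-probability at most $N^{-2}$ for large $N$. Outside this event, $\widetilde g_S=g^*_\theta$ wherever $|L^\circ|>a$, and $|L_\theta|\le2a$ wherever $|L^\circ|\le a$. With the margin bound of Proposition~\ref{prop:w}, this gives, for every $S$,
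\[
\cE_\theta(\widetilde g_S)\le\cE_\theta(g_S)+N^{-2},\qquad\cE_\theta(\widetilde g_S)\le Ca^2 .
\]
We have $a^2=\eps^2N^{1/500}$ and $\frac1{500}<\frac1{420}$. Hence, uniformly over $b_\theta\in\Theta_\delta$,
\[
\E_{P_\theta}\cE_\theta(g_{\w S})\ge\E_{P_\theta}\cE_\theta(\widetilde g_{\w S})-N^{-2}\ge\E_{\widetilde P_\theta}\cE_\theta(\widetilde g_{\w S})-o(\eps^2).
\]
The other values of $\theta$ have prior mass $o(\eps^2)$. Integrating against the prior, we obtain
\[
\sup_{b\in\Theta_\delta}\E\,\cE_b(g_{\w S})\ge(\cC'-o(1))\,N^{-2\gamma/(2\gamma+1)} .
\]
Letting $\cC'\uparrow\cC$ proves~\eqref{eq:erm1} for the first family and~\eqref{eq:erm2} for the second.\qed

\subsection{Proof of Corollary~\ref{cor:gap}}

Claim (i) follows from Theorem~\ref{thm:minimax}\,(i) and~\eqref{eq:erm2}.

For (ii), fix $x$ and reweight the law of $X$ by $\ell(x)/\E\ell(x)$. Let $\mathrm{Var}_x$ denote the variance under the new law. Since $\mu_1(x)=\E[\eta\,\ell(x)]$ and $\mu_0(x)=\E[(1-\eta)\ell(x)]$,
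\[
\Jg(x)-\Jd(x)=\E[\ell(x)]\ \mathrm{Var}_x(\eta).
\]
This is positive because $L$ has a density. Since $w^\circ\not\equiv0$ on $\cI$, the claim follows.

For (iii), we have $G^\circ=\frac12e^{-\vartheta^2/2}$, so $\Jd^\circ(x)\le\frac12\EW[G^\circ\ell(x)]\le e^{-\vartheta^2/2}$. On the other hand,
\[
\mu^\circ_k(x)=\frac12\int_0^1\frac{e^{-(x\pm\vartheta t)^2/(2t)}}{\sqrt{2\pi t}}\,dt .
\]
Restricting the integral to $[1/(2\vartheta),1/\vartheta]$ shows that $\mu_k^\circ\ge e^{-C\vartheta}$ on $\cI$. Hence $\Jg^\circ/\Jd^\circ\ge\exp(\vartheta^2/2-C\vartheta)$ on $\cI$.\qed

\end{document}
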